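\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\e}{\mathrm e}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Typical sequences of inexact alternating projections:\\ convergence and the critical tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all sequences of inexact alternating projections to converge, the relative error must be small compared with the angle between the sets.
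We show that this restriction disappears for a typical sequence, in which each iterate is uniformly distributed over the admissible points.
For intersecting closed convex sets in $\R^m$, $m\ge4$, points chosen within $1/\tau$ times the minimal distance converge almost surely to a common point if $\tau^2>1-\frac3{2m}$.
No regularity is assumed, and the constant is best possible.
Linear rates are established, and the critical tolerance for local convergence is also found for unions of polyhedra and for smooth manifolds.
\end{abstract}

\section{Introduction}

This article concerns the search for a common point of two closed subsets $A$ and $B$ of a finite dimensional Euclidean space $X$ when the projections on them are computed with a fixed relative error.

Let $N_A(a)$ be the Fr\'echet normal cone to $A$ at $a$.
Following Kruger and Thao \cite{KT}, for $\tau\in(0,1)$ and $\sigma\in(0,1]$ we consider the \emph{$(\tau,\sigma)$-projection}
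\begin{equation}\label{proj}
P_A^{\tau,\sigma}(x):=\{a\in A\mid \tau\|x-a\|\le d(x,A),\ d(x-a,N_A(a))\le\sigma\|x-a\|\}.
\end{equation}
We have added the value $\sigma=1$.
It makes the second condition void and gives the \emph{quasioptimal projection} of Budzinskiy \cite{Bud}.
The size of the error is measured by the \emph{tolerance} $t>0$, where
\[
t^2:=\min\left\{\frac{1-\tau^2}{\tau^2},\ \frac{\sigma^2}{1-\sigma^2}\right\}.
\]
If $A$ is an affine subspace, then \eqref{proj} is the ball in $A$ of radius $t\,d(x,A)$ around the exact projection.

\begin{definition}[Inexact alternating projections \cite{KT}]\label{IAP}
A sequence of $(\tau,\sigma)$-alternating projections for $\{A,B\}$ is any sequence with
$x_{2n+1}\in P_B^{\tau,\sigma}(x_{2n})$ and $x_{2n+2}\in P_A^{\tau,\sigma}(x_{2n+1})$ for all $n\ge0$.
\end{definition}

The known convergence result for these sequences involves the constant
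\begin{equation}\label{theta}
\hat\theta_4[A,B](\bx):=\liminf_{\substack{a,b\to\bx\\ a\in A\setminus B,\ b\in B\setminus A}}
\max\left\{d\Bigl(\frac{b-a}{\|a-b\|},N_A(a)\Bigr),\,d\Bigl(\frac{a-b}{\|a-b\|},N_B(b)\Bigr)\right\}.
\end{equation}
Its positivity at $\bx\in A\cap B$ is the \emph{intrinsic transversality} of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, called \emph{DIL-restricted regularity} in \cite{KT}.

\begin{theorem}[{Kruger and Thao \cite[Theorem~31]{KT}}]\label{KT}
Let $\sigma<\gamma<\hat\theta_4[A,B](\bx)$, $\sigma<1$, $\gamma-\sigma\le\tau$ and $c:=\tau^{-1}(1-\gamma^2+\gamma\sigma)\in(0,1)$.
Then every sequence of $(\tau,\sigma)$-alternating projections starting near $\bx$ converges to a point of $A\cap B$ with $R$-linear rate $c$.
\end{theorem}

Here the permitted error tends to zero with the regularity constant.
The same holds for the inexact schemes of Lewis, Luke and Malick \cite[Theorem~6.1]{LLM}, Drusvyatskiy and Lewis \cite{DL}, and Budzinskiy \cite[Theorem~6.6]{Bud}.
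A theorem about \emph{every} sequence cannot avoid this.
Indeed, let $a$ and $b$ be vectors of equal length at a small angle $\varphi$, and let $A=\R a$, $B=\R b$.
Then $a,b,a,b,\ldots$ satisfies Definition~\ref{IAP} as soon as $t\ge\tan(\varphi/2)$.
In particular, Bregman's theorem \cite{Bre}, by which exact alternating projections converge for all intersecting closed convex sets, fails for every positive tolerance.

In this cycle, each step selects an endpoint of the admissible segment.
We ask what a \emph{typical} sequence in Definition~\ref{IAP} does, that is, what happens if each iterate is drawn uniformly from the set \eqref{proj}.
It turns out that a bound $m$ on the dimension of the sets takes over the role of the regularity constant.
For $m\ge4$, the decisive condition is
\begin{equation}\label{main}
\min\{1-\tau^2,\sigma^2\}<\frac{3}{2m}.
\end{equation}
We prove the following.
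\begin{itemize}
\item If $\sigma=1$ and \eqref{main} holds, the sequence converges almost surely, for all intersecting closed convex sets and all initial points (Theorem~\ref{T1}).
The convergence is linear if the collection is DIL-restrictedly regular at the limit (Theorem~\ref{T2}).
\item For any $\sigma$, condition \eqref{main} gives linear convergence for finite unions of polyhedra, with probability tending to one as the initial point approaches a common point (Theorem~\ref{T2}).
\item If the strict opposite of \eqref{main} holds, there are two convex polyhedral cones for which the sequence almost surely goes to infinity (Theorem~\ref{T4}).
\item For DIL-restrictedly regular pairs of $C^1$ manifolds, the exact condition for local convergence is $t<\e^{1/m}$ (Theorem~\ref{T3} and Example~\ref{orth}).
It holds in every dimension if $\tau\ge1/\sqrt2$ or $\sigma\le1/\sqrt2$.
\end{itemize}
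For $m=2,3$, the first three statements hold with other constants in \eqref{main}.

Several earlier results tolerate errors without regularity assumptions, but they restrict the errors in other ways.
Combettes and Pesquet \cite{CP} allow summable stochastic errors.
Bravo and Cominetti \cite{BC} average out martingale difference noise by means of small steps.
D\'iaz Mill\'an, Ferreira and Prudente \cite{DFP} allow a fixed relative error in a variational inequality which has to hold against every point of the set; this does not follow from \eqref{proj}.
With persistent noise, Hermer, Luke and Sturm \cite{HLS} obtain convergence to an invariant distribution.
In randomized projection methods such as \cite{NRP}, the set is random and the projection is exact.

Our errors are not assumed to be summable, and they are not centred.
The uniform distribution is drawn towards the thicker part of a set, which may lie away from the intersection, and this bias can be of the same order as the progress made by an exact projection.
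We control it by a Fej\'er inequality for moments of small order (Proposition~\ref{fejer}).
The extremal sets are thin cones.
Comparison of a uniform point of a convex set with one of a cone is familiar from pure adaptive search \cite{PSZ}.
The passage from a supermartingale inequality to convergence follows the pattern of stochastic Fej\'er monotonicity; see \cite{CP} and the references there.

Section~\ref{S2} defines the random sequences, computes the critical constant and proves the Fej\'er inequality.
Section~\ref{S3} contains the convergence theorems, and Section~\ref{S4} shows that they are sharp.

Our notation follows \cite{KT,RW}.
Thus $P_A$ is the exact projection and $\B_r(x)$ is an open ball, with $\B_\infty(x)=X$.
The $k$-dimensional Hausdorff measure is $\HH^k$, and $c_+:=\max\{c,0\}$.
A set is \emph{star-shaped} about $z$ if it contains the segment from $z$ to each of its points.
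We always assume $A\cap B\ne\emptyset$ and write $\theta(\bx):=\min\{\hat\theta_4[A,B](\bx),1\}$.
Standard facts about martingales can be found in \cite{Wil}.

\section{Random projections and the critical tolerance}\label{S2}

\subsection{Uniformly distributed inexact projections}

If $P$ is a bounded Borel set and $0<\HH^k(P)<\infty$ for an integer $k\ge0$, the normalized restriction of $\HH^k$ to $P$ is called the \emph{uniform distribution} on $P$, and $k$ is its \emph{dimension}.
We fix an integer $m\ge2$ and work in three settings.
\begin{itemize}
\item[(C)] $\sigma=1$, and $A$ and $B$ are finite unions of closed convex sets of dimension at most $m$.
\item[(P)] $A$ and $B$ are finite unions of convex polyhedra of dimension at most $m$.
\item[(M)] $A$ and $B$ are closed embedded $C^1$ submanifolds of dimensions between $1$ and $m$.
\end{itemize}

In each setting, $P:=P_A^{\tau,\sigma}(x)$ has a uniform distribution of dimension at most $m$.
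For $x\in A$ this is clear, since $P=\{x\}$.
Let $x\notin A$.
In (C), the intersection of $P$ with a convex piece is empty, or is the projection of $x$ on the piece, or has the dimension of the piece.
In (P), the hyperplanes bounding the pieces cut $A$ into finitely many relatively open convex cells $F$.
On each of them $N_A$ is constant and orthogonal to $F$.
Hence $P\cap F$ is the intersection of $F$ with a closed ball, possibly degenerate or empty, centred at the projection of $x$ on the affine hull of $F$.
In (M), $P$ is compact and contains a relative neighbourhood of $P_A(x)$.
These descriptions and Fubini's theorem also show that the distribution depends measurably on $x$.

\begin{definition}[Random inexact alternating projections]\label{RAP}
The sequence of \emph{random $(\tau,\sigma)$-alternating projections} with initial point $x_0\in X$ is the Markov chain in which $x_{n+1}$ is uniformly distributed on $P_B^{\tau,\sigma}(x_n)$ for even $n$ and on $P_A^{\tau,\sigma}(x_n)$ for odd $n$.
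\end{definition}

From now on $\{x_n\}$ denotes this chain, $\{\F_n\}$ its natural filtration, and $\E_n$ the expectation with respect to the law of $x_{n+1}$ given $\F_n$.
Let $d_n$ be the distance from $x_n$ to the set on which it is projected.
Then $d_n=\max\{d(x_n,A),d(x_n,B)\}$ for $n\ge1$, and
\begin{equation}\label{step}
\|x_{n+1}-x_n\|\le\tau^{-1}d_n\le\tau^{-1}d(x_n,A\cap B)\qquad(n\ge0).
\end{equation}
In particular, each $x_n$ is a bounded random variable.

\subsection{The critical constant}

For $c\ge0$ and $w>0$, let $S_{c,w}$ be a random variable with density proportional to $s^{m-1}$ on $[(c-w)_+,c+w]$.
Define
\[
M_m(h):=\exp\E\log S_{1,h},\qquad K_m:=\sup_{h>0}\frac{M_m(h)^2-1}{h^2}.
\]
For $h<1$, the number $M_m(h)$ is a generalized identric mean of $1-h$ and $1+h$; cf.\ \cite{Sto}.
The critical tolerance in (C) and (P) will be $K_m^{-1/2}$.

\begin{proposition}\label{K}
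One has $0<K_m<\infty$ for all $m\ge2$. Moreover,
\[
K_2=\frac1{\e-1}\qquad\text{and}\qquad K_m=\frac{2m-3}{3}\quad(m\ge4).
\]
In particular, for $m\ge4$ the inequality $K_mt^2<1$ is equivalent to \eqref{main}.
\end{proposition}

\begin{proof}
Put $K:=(2m-3)/3$.
For $h\ge1$, we have $M_m(h)=(1+h)\e^{-1/m}$.
For $h=\tanh(r/2)$ with $r>0$, the variable $\log(S_{1,h}\cosh(r/2))$ has density proportional to $\e^{mv}$ on $[-r/2,r/2]$.
Therefore
\[
\log M_m(h)^2=r\coth\frac{mr}2-\frac2m-2\log\cosh\frac r2 .
\]
The continuous function $(M_m(h)^2-1)/h^2$ thus tends to $K$ as $h\downarrow0$ and to $\e^{-2/m}$ as $h\to\infty$.
Hence $K\le K_m<\infty$.

Let $m\ge4$.
We have to prove $M_m(h)^2\le1+Kh^2$.
For $h<1$, this reads
\[
r\coth\frac{mr}2-\frac2m\le\log\Bigl(1+\frac m3(\cosh r-1)\Bigr).
\]
Both sides tend to $0$ as $r\downarrow0$, so it suffices to compare the derivatives:
\[
\frac{\sinh mr-mr}{\cosh mr-1}\le\frac{m\sinh r}{m\cosh r-m+3}.
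\]
After clearing the positive denominators, this becomes
\[
(m-3)(\sinh mr-mr)-m\sinh((m-1)r)-m\sinh r+m^2r\cosh r\ge0.
\]
The left-hand side is an odd entire function without linear term.
For odd $j\ge3$, its coefficient of $r^j/j!$ is
\[
m\bigl[(m-3)m^{j-1}-(m-1)^j+jm-1\bigr].
\]
This is zero for $j=3$.
It is positive for $j\ge5$, because $(1-x)^5\le1-3x$ for $x=1/m\in[0,1/4]$.
The last inequality holds at both endpoints of the interval, and hence on all of it by convexity.
This settles $h<1$ and, by continuity, $h=1$.
Since $K\ge1$, the function $(1+h)^2/(1+Kh^2)$ decreases on $[1,\infty)$, which settles $h>1$.

Let $m=2$.
For $h\le1$,
\[
\log M_2(h)^2=\frac1h\int_{-h}^h(1+s)\log(1+s)\,ds=\sum_{j\ge1}\frac{h^{2j}}{j(4j^2-1)} .
\]
So $M_2(h)^2$ is a power series in $h^2$ with positive coefficients, and the quotient defining $K_2$ increases on $(0,1]$.
For $h\ge1$, the Cauchy--Schwarz inequality gives $M_2(h)^2=(1+h)^2/\e\le1+h^2/(\e-1)$, with equality at $h=\e-1$.
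\end{proof}

Geometric means can be replaced by moments of small order at a small cost.

\begin{lemma}\label{moment}
For all $p>0$, $c\ge0$ and $w>0$,
\[
(\E S_{c,w}^p)^{2/p}\le c^2+(K_m+8p)w^2.
\]
\end{lemma}

\begin{proof}
Write $S:=S_{c,w}$, $\beta:=c+w$, $G:=\exp\E\log S$ and $H:=(\E S^p)^{1/p}$, so that $G\le H\le\beta$.
By scaling, $G^2\le c^2+K_mw^2$; for $c=0$ this follows from $K_m\ge\e^{-2/m}$.

Let $\Lambda(q):=\log\E S^q$ for $q\ge0$.
Then $\Lambda''(q)$ is the variance of $\log s$ under the density proportional to $s^{m+q-1}$ on $[(c-w)_+,\beta]$.
The mean of $\beta/s$ under this density does not exceed the corresponding mean over $[0,\beta]$, which is $(m+q)/(m+q-1)\le2$.
The elementary inequality $\log^2\lambda\le(1-\lambda)^2/\lambda$ with $\lambda=s/\beta$ therefore gives $\Lambda''(q)\le8w^2/\beta^2$.
By Taylor's formula, $\log(H^2/G^2)\le8pw^2/\beta^2$.
Hence $H^2-G^2\le H^2\log(H^2/G^2)\le8pw^2$.
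\end{proof}

\begin{remark}
1. The formula $K_m=(2m-3)/3$ fails for $m=3$, since $K_3\ge M_3(1)^2-1=4\e^{-2/3}-1>1$.
Numerically, $K_3\approx1.056$; this value is not used below.

2. One has $\E S_{1,h}^2=1+\frac{2m-1}3h^2+o(h^2)$ as $h\downarrow0$.
The usual mean square estimates would therefore miss the critical constant.
\end{remark}

\subsection{A Fej\'er inequality in the mean}

The next lemma is a form of integration in polar coordinates which requires no smoothness.

\begin{lemma}\label{rays}
Let $k\ge1$ and let $P\subset X\setminus\{0\}$ be a bounded Borel set with $\HH^k(P)<\infty$.
Put $J(y):=\{\lambda>0\mid\lambda y\in P\}$ and suppose that $\mu(y):=\int_{J(y)}\lambda^{k-1}d\lambda>0$ for all $y\in P$.
Then, for every Borel function $f\ge0$,
\[
\int_Pf\,d\HH^k=\int_P\frac1{\mu(y)}\int_{J(y)}f(\lambda y)\lambda^{k-1}\,d\lambda\,d\HH^k(y).
\]
\end{lemma}

\begin{proof}
On the right, interchange the integrals, substitute $y'=\lambda y$, and interchange them again.
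Since $\HH^k$ is homogeneous of degree $k$ and $\mu(y'/\lambda)=\lambda^k\mu(y')$, the result is
\[
\int_P\frac{f(y')}{\mu(y')}\int_{\{\lambda>0\,\mid\,y'/\lambda\in P\}}\lambda^{-k-1}\,d\lambda\,d\HH^k(y').
\]
The inner integral equals $\mu(y')$.
\end{proof}

For $p>0$, set
\[
\eta_p:=1-(K_m+8p)t^2 .
\]

\begin{proposition}[Fej\'er inequality in the mean]\label{fejer}
Let $A$ be closed and $z\in A$. Suppose that either
\begin{itemize}
\item[\rm(a)] $\sigma=1$ and $A$ is star-shaped about $z$, or
\item[\rm(b)] $A-z$ is a cone, not necessarily convex.
\end{itemize}
Let $y$ have the uniform distribution on $P_A^{\tau,\sigma}(x)$, of dimension $k\le m$.
If $\eta_p\ge0$, then
\[
\bigl(\E\|y-z\|^p\bigr)^{2/p}\le\|x-z\|^2-\eta_p\,d(x,A)^2 .
\]
\end{proposition}

\begin{proof}
If $x\in A$, then $y=x$.
Otherwise we may assume that $z=0$ and $\|x\|=1$.
Put $P:=P_A^{\tau,\sigma}(x)$, $d:=d(x,A)\in(0,1]$ and $\Theta:=(1-\eta_pd^2)^{p/2}$.
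Given a unit vector $u$, let
\[
I:=\{s>0\mid su\in P\},\qquad c:=\langle x,u\rangle,\qquad q:=\sqrt{1-c^2}.
\]
We claim that one of the following holds:
\begin{itemize}
\item[(1)] $s^p\le\Theta$ for all $s\in I$;
\item[(2)] $I$ is a nondegenerate interval, and the mean of $s^p$ over $I$ with weight $s^{k-1}$ is at most $\Theta$.
\end{itemize}

If $s\le c$ for all $s\in I$, then (1) holds, because
\[
s^2=1-\|x-su\|^2+2s(s-c)\le1-d^2 .
\]
Suppose now that $I$ contains a number greater than $c_+$.
For $s>0$, the condition $su\in A$ means $s\le\ell$ for some $\ell\in(c_+,\infty]$.
The first condition in \eqref{proj} reads
\begin{equation}\label{c1}
(s-c)^2\le\tau^{-2}d^2-q^2 .
\end{equation}
If $\sigma<1$, then $A$ is a cone, so $N_A(su)=N_A(u)\subset u^\perp$.
With $\nu:=d(x-cu,N_A(u))$, we get $d(x-su,N_A(su))^2=(s-c)^2+\nu^2$, and the second condition in \eqref{proj} reads
\begin{equation}\label{c2}
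(s-c)^2\le\frac{\sigma^2q^2-\nu^2}{1-\sigma^2}.
\end{equation}
In all cases, $I=\{s>0\mid s\le\ell,\ |s-c|\le w\}$ for some $w>0$.
This is a nondegenerate interval.
In particular, $P$ is infinite and $k\ge1$.

Let $c\ge0$.
Then $cu\in A$, whence $d\le q$, and \eqref{c1} and \eqref{c2} give $w\le tq$.
The weight $s^{k-1}$ on $I$ is obtained from the density of $S_{c,w}$ by multiplication with a nonincreasing function, namely a multiple of $s^{k-m}\mathbf 1_{s\le\ell}$.
By Chebyshev's association inequality, this cannot increase the mean of $s^p$.
By Lemma~\ref{moment}, the mean is at most
\[
\bigl(c^2+(K_m+8p)t^2q^2\bigr)^{p/2}=(1-\eta_pq^2)^{p/2}\le\Theta .
\]

Let $c<0$.
Then $I=(0,\beta]$ for some $\beta>0$.
We have $1+\beta^2\le\|x-\beta u\|^2\le\tau^{-2}$.
If $\sigma<1$, then \eqref{c2} also gives $\beta^2\le\sigma^2/(1-\sigma^2)$.
Thus $\beta\le t$, and the same comparison bounds the mean by $\E S_{0,\beta}^p\le(1-\eta_p)^{p/2}\le\Theta$.
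The claim is proved.

Let $P_1$ be the set of nonzero points of $P$ whose ray meets $P$ in a set of positive length.
It is a Borel set, by Fubini's theorem, and it is empty if $k=0$.
By the claim, $\|\cdot\|^p\le\Theta$ on $P\setminus P_1$.
By the claim and Lemma~\ref{rays}, $\int_{P_1}\|\cdot\|^p\,d\HH^k\le\Theta\,\HH^k(P_1)$.
Hence $\E\|y\|^p\le\Theta$.
\end{proof}

The proposition can be localized.
Let $z\in A\cap B$.
Call $R\in(0,\infty]$ an \emph{admissible radius} at $z$ if each of $A$ and $B$ coincides in $\B_R(z)$ with a closed set satisfying (a) or (b).
The distance $d(x,A)$ and the set $P_A^{\tau,\sigma}(x)$ are determined by the part of $A$ in any neighbourhood of the closed ball with centre $x$ and radius $\tau^{-1}\|x-z\|$.
Hence, if $\eta_p\ge0$,
\begin{equation}\label{local}
\E_n\|x_{n+1}-z\|^p\le\bigl(\|x_n-z\|^2-\eta_pd_n^2\bigr)^{p/2}
\quad\text{when}\quad(1+\tau^{-1})\|x_n-z\|<R.
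\end{equation}
This is a statement about the transition law at $x_n$, so $z$ may depend on $x_n$.

In (C) and (P), every $z\in A\cap B$ has an admissible radius.
In (C), take a ball which misses the pieces not containing $z$.
In (P), take a ball which misses the bounding hyperplanes not containing $z$.
If $\sigma=1$ and both sets are convex, then $R=\infty$ is admissible.

\section{Convergence of random inexact alternating projections}\label{S3}

\subsection{Convergence without regularity assumptions}

\begin{theorem}[Convergence of typical sequences]\label{T1}
Suppose that {\rm(C)} or {\rm(P)} holds and $K_mt^2<1$.
\begin{itemize}
\item[\rm(i)] For every $\bx\in A\cap B$, the probability that $\{x_n\}$ converges to a point of $A\cap B$ tends to $1$ as $x_0\to\bx$.
\item[\rm(ii)] If $\sigma=1$ and $A$ and $B$ are convex, this probability equals $1$ for every $x_0\in X$.
\end{itemize}
\end{theorem}

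\begin{proof}
Fix $p\in(0,1]$ with $\eta_p>0$.
For $z\in A\cap B$, choose an admissible radius $R_z$, infinite in case (ii), and put $\rho_z:=R_z/(1+\tau^{-1})$.
Take a finite $r\in(0,\rho_z]$ and an index $l\ge0$, and let $T:=\inf\{n\ge l\mid\|x_n-z\|\ge r\}$.
By concavity, $(s^2-v)^{p/2}\le s^p-\frac p2r^{p-2}v$ when $0\le s\le r$ and $0\le v\le s^2$.
So, by \eqref{local},
\[
\|x_{\min\{n,T\}}-z\|^p+\frac p2r^{p-2}\eta_p\sum_{l\le j<\min\{n,T\}}d_j^2\qquad(n\ge l)
\]
is a nonnegative supermartingale.
Consequently,
\begin{equation}\label{exit}
\PP(T<\infty\mid\F_l)\le\bigl(\|x_l-z\|/r\bigr)^p,
\end{equation}
and $\sum_jd_j^2<\infty$ almost surely on $\{T=\infty\}$.
Thus, almost surely on $\{T=\infty\}$, the sequence has a cluster point in $A\cap B$.

We show next that, almost surely, a sequence with such a cluster point converges.
Fix $\eps>0$ and let $G_\eps$ be the event that $\limsup_{i,j\to\infty}\|x_i-x_j\|\le2\eps$.
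Put $r_z:=\min\{\eps,\rho_z\}$.
Countably many of the open balls with centres $z\in A\cap B$ and radii $2^{-1/p}r_z$ cover $A\cap B$; let $W$ be their union.
By \eqref{exit} with $r=r_z$, we have $\PP(G_\eps\mid\F_l)\ge1/2$ on $\{x_l\in W\}$.
By L\'evy's zero--one law, $\PP(G_\eps\mid\F_l)$ tends almost surely to the indicator of $G_\eps$.
Hence $G_\eps$ occurs almost surely on the event that $W$ is visited infinitely often.
A sequence with a cluster point in $A\cap B$ does visit $W$ infinitely often.
Taking $\eps=1,1/2,1/3,\ldots$ proves the assertion.

With $l=0$ and $z=\bx$, the probability of convergence to a point of $A\cap B$ is therefore at least $1-(\|x_0-\bx\|/r)^p$.
This gives (i).
In case (ii), let $r\to\infty$.
\end{proof}

\begin{remark}
The proof applies to cyclic projections on any finite number of such sets with a common point.
Indeed, $d_n\to0$ and \eqref{step} imply that every cluster point belongs to all the sets.
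\end{remark}

\subsection{Linear convergence for convex and polyhedral sets}

We say that $\{x_n\}$ \emph{converges with rate $\kappa$} if it has a limit $x_\infty\in A\cap B$ and $\limsup_n\|x_n-x_\infty\|^{1/n}\le\kappa$.
We say that the method \emph{converges locally at $\bx$ with rate $\kappa$} if the probability of this event tends to $1$ as $x_0\to\bx$.

\begin{lemma}\label{lyap}
Let $\bx\in A\cap B$, $\rho>0$, $p\in(0,1]$ and $\kappa\in(0,1)$.
Let $V:X\to[0,\infty)$ be continuous, with $V(\bx)=0$ and $V\ge d(\cdot,A\cap B)$ on $\B_\rho(\bx)$.
Suppose that
\begin{equation}\label{drift}
\E_nV(x_{n+1})^p\le\kappa^pV(x_n)^p\quad\text{whenever }n\ge1\text{ and }x_n\in\B_\rho(\bx).
\end{equation}
Then $\{x_n\}$ converges with rate $\kappa$ almost surely on the event that it eventually stays in $\B_\rho(\bx)$.
Moreover, the method converges locally at $\bx$ with rate $\kappa$.
\end{lemma}

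\begin{proof}
For $l\ge1$, let $T:=\inf\{n\ge l\mid x_n\notin\B_\rho(\bx)\}$.
By induction, $\E[V(x_n)^p\mathbf 1_{n<T}]\le\kappa^{p(n-l)}\E V(x_l)^p$ for $n\ge l$.
In view of \eqref{step}, for every $\kappa'\in(\kappa,1]$,
\begin{equation}\label{sum}
\E\sum_{l\le n<T}\left(\frac{\|x_{n+1}-x_n\|}{(\kappa')^{n-l}}\right)^p\le\frac{\E V(x_l)^p}{\tau^p(1-(\kappa/\kappa')^p)}<\infty .
\end{equation}
So $\|x_{n+1}-x_n\|=O((\kappa')^n)$ almost surely on $\{T=\infty\}$.
As $l$ and $\kappa'$ are arbitrary and the sets are closed, the first assertion follows.

For the second, take $l=1$ and $\kappa'=1$.
Since $\|x_1-\bx\|\le(1+\tau^{-1})\|x_0-\bx\|$, the bound in \eqref{sum} tends to $0$ as $x_0\to\bx$.
If $\|x_1-\bx\|<\rho/2$ and $T<\infty$, then the sum in \eqref{sum} is at least $(\rho/2)^p$, because $p\le1$.
By Markov's inequality, $\PP(T<\infty)\to0$.
\end{proof}

DIL-restricted regularity is known to imply an error bound; see \cite[Theorem~6.2]{DIL} and \cite{Kru}.
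We include a proof of the version we need.

\begin{lemma}[Error bound]\label{eb}
If $0<\gamma<\theta(\bx)$, then
\[
\gamma\,d(x,A\cap B)\le\max\{d(x,A),d(x,B)\}
\]
for all $x\in A\cup B$ near $\bx$.
\end{lemma}

\begin{proof}
By symmetry, let $x\in A$, and take $y\in P_B(x)$.
Let $(a,b)$ minimize $\|a-b\|+\gamma\|a-x\|+\gamma\|b-y\|$ over $A\times B$.
The minimum is at most $d(x,B)$, so $a,b\to\bx$ as $x\to\bx$.
Suppose that $a\notin B$ and $b\notin A$.
By the subdifferential sum rule \cite[Chapter~10]{RW}, the unit vectors along $b-a$ and $a-b$ lie within $\gamma$ of the limiting normal cones to $A$ at $a$ and to $B$ at $b$, respectively.
These limiting normals are limits of Fr\'echet normals at nearby points of $A\setminus B$ and $B\setminus A$.
For $x$ near $\bx$, this contradicts \eqref{theta}.
Hence $a$ or $b$ lies in $A\cap B$, and
$\gamma d(x,A\cap B)\le\gamma\|x-a\|+\|a-b\|\le d(x,B)$.
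\end{proof}

\begin{theorem}[Linear convergence of typical sequences]\label{T2}
Let $K_mt^2<1$.
\begin{itemize}
\item[\rm(i)] If {\rm(C)} holds with $A$ and $B$ convex, then, for every $x_0$, almost surely
\[
\limsup_{n\to\infty}\|x_n-x_\infty\|^{1/n}\le\sqrt{1-(1-K_mt^2)\,\theta(x_\infty)^2}.
\]
\item[\rm(ii)] If {\rm(P)} holds, then at every $\bx\in A\cap B$ the method converges locally with some rate $\kappa<1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The limit exists by Theorem~\ref{T1}.
Fix rational $\gamma,p\in(0,1)$ with $\eta_p>0$.
Cover the set $\{z\in A\cap B\mid\theta(z)>\gamma\}$ by countably many open balls, centred in this set, on which the error bound of Lemma~\ref{eb} holds.
Apply \eqref{local} with $z=P_{A\cap B}(x_n)$.
On each of the balls, this gives \eqref{drift} with $V=d(\cdot,A\cap B)$ and $\kappa^2=1-\eta_p\gamma^2$.
By Lemma~\ref{lyap}, the sequence converges with rate $\kappa$ almost surely on $\{\theta(x_\infty)>\gamma\}$.
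Now let $p\downarrow0$ and $\gamma\uparrow\theta(x_\infty)$.
If $\theta(x_\infty)=0$, there is nothing to prove.

(ii) The admissible radius at the nearest common point may be too small, so we choose $z$ differently.
The hypotheses of Lemma~\ref{lyap} are local.
We may therefore assume that $\bx=0$ and that all pieces of $A$ and $B$ belong to the finite family $\mathcal C$ of intersections of closed half-spaces bounded by given hyperplanes $H_1,\ldots,H_J$ through $0$.
By Hoffman's error bound \cite{Hof}, there is an $L\ge1$ with
\begin{equation}\label{hof}
d(x,C\cap C')\le L\,d(x,C')\qquad(C,C'\in\mathcal C,\ x\in C).
\end{equation}
Let $\nu(z)$ be the number of the hyperplanes $H_i$ not containing $z$.
Put $\alpha:=1+\tau^{-1}$, $\lambda:=2+L\alpha$ and
\[
V(x):=\min_{z\in A\cap B}\lambda^{\nu(z)}\|x-z\| .
\]
The minimum is attained, since $\nu$ is lower semicontinuous.
The function $V$ is Lipschitz, and $d(\cdot,A\cap B)\le V\le\lambda^Jd(\cdot,A\cap B)$.

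Let $n\ge1$ and $x_n\notin A\cap B$, and let $z$ attain $V(x_n)$.
We claim that $d(z,H_i)>\alpha\|x_n-z\|$ whenever $z\notin H_i$.
Suppose this fails for some $i$.
The smallest $C\in\mathcal C$ containing $z$ lies in $A\cap B$ and in every $H_j$ containing $z$.
By \eqref{hof}, there is a $z'\in C\cap H_i$ with
\[
\|x_n-z'\|\le(1+L\alpha)\|x_n-z\|<\lambda\|x_n-z\| .
\]
As $\nu(z')<\nu(z)$, this contradicts the choice of $z$.

By the claim, \eqref{local} applies at $z$.
Applying \eqref{hof} to the pieces of $A$ and $B$ gives $d(x_n,A\cap B)\le Ld_n$, so $\|x_n-z\|\le V(x_n)\le\lambda^JLd_n$.
For $p\in(0,1]$ with $\eta_p>0$, we obtain
\[
\E_nV(x_{n+1})^p\le\lambda^{p\nu(z)}\E_n\|x_{n+1}-z\|^p\le\bigl(1-\eta_p(\lambda^JL)^{-2}\bigr)^{p/2}V(x_n)^p .
\]
The resulting inequality \eqref{drift} is trivial if $x_n\in A\cap B$.
Lemma~\ref{lyap} completes the proof.
\end{proof}

\subsection{Linear convergence for manifolds under DIL-restricted regularity}

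On a manifold the uniform distribution is asymptotically unbiased, and much larger errors are tolerated.
The role of Proposition~\ref{K} is played by the next inequality.

\begin{lemma}\label{ball}
Let $U$ be uniformly distributed in the unit ball of $\R^k$, $1\le k\le m$.
Then, for all $v\in\R^k$ and $w>0$,
\[
\E\log\|v+wU\|^2\le\log\bigl(\|v\|^2+\e^{-2/m}w^2\bigr).
\]
\end{lemma}

\begin{proof}
We may take $w=1$.
For $k=1$, use Jensen's inequality and $\E U^2=1/3<\e^{-2/m}$.
Let $k\ge2$ and write $U=r\omega$, with $\omega$ uniform on the unit sphere and independent of $r$.
The variable $\xi:=-\log r^2$ is exponential with mean $\mu:=2/k\le1$.
This settles the case $v=0$.

Let $c:=\|v\|>0$, $b:=2cr/(c^2+r^2)$, $\omega_1:=\langle\omega,v\rangle/c$ and $g(s):=\log(c^2+\e^{-s})$.
Then $g$ is convex, $g''(\xi)=b^2/4$, and
\[
\log\|v+U\|^2=g(\xi)+\log(1+b\omega_1).
\]
Since $\omega_1$ is symmetric and $\E\omega_1^2=1/k$,
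\[
\E[\log(1+b\omega_1)\mid r]=\tfrac12\E[\log(1-b^2\omega_1^2)\mid r]\le-\frac{b^2}{2k}=-\mu g''(\xi).
\]
Two integrations by parts, convexity and $\mu\le1$ give
\[
\E g(\xi)=g(0)+\mu g'(0)+\mu^2\E g''(\xi)\le g(\mu)+\mu\E g''(\xi).
\]
Adding the two estimates, we get $\E\log\|v+U\|^2\le g(2/k)\le g(2/m)$.
\end{proof}

\begin{theorem}[Linear convergence on manifolds]\label{T3}
Suppose that {\rm(M)} holds, $\{A,B\}$ is DIL-restrictedly regular at $\bx$, and $t<\e^{1/m}$.
Then the method converges locally at $\bx$ with every rate $\kappa\in(0,1)$ satisfying
\[
\kappa^2>1-\bigl(1-\e^{-2/m}t^2\bigr)\theta(\bx)^2 .
\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,\theta(\bx))$ with $\kappa^2>1-(1-\e^{-2/m}t^2)\gamma^2$.
Let $Y$ be the tangent space to $B$ at $\bx$, and let $U$ be uniform in its unit ball.
On the compact set $Q:=\{(v,\delta)\in Y\times[\gamma,1]\mid\|v\|^2+\delta^2=1\}$, consider the continuous functions
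\[
\Phi_p(v,\delta):=\bigl(\E\|v+t\delta U\|^p\bigr)^{1/p}.
\]
As $p\downarrow0$, they decrease to $\exp\E\log\|v+t\delta U\|$, which is less than $\kappa$ by Lemma~\ref{ball}.
By compactness, $\Phi_p<\kappa$ on $Q$ for all small $p$.
Fix such a $p\le1$ which also works with $A$ in place of $B$.

We verify \eqref{drift} for $V=d(\cdot,A\cap B)$ and small $\rho$; by symmetry, we consider only projections on $B$.
If it fails for every $\rho$, there are points $a_j\in A\setminus B$ with $a_j\to\bx$ and $z_j\in P_{A\cap B}(a_j)$ such that
\begin{equation}\label{contra}
\E\|y_j-z_j\|^p>\kappa^p\|a_j-z_j\|^p,
\end{equation}
where $y_j$ is uniform on $P_B^{\tau,\sigma}(a_j)$.
Let $b_j\in P_B(a_j)$ and $r_j:=\|a_j-b_j\|$.
Along a subsequence,
\[
\frac{b_j-z_j}{\|a_j-z_j\|}\to v,\qquad\frac{a_j-b_j}{\|a_j-z_j\|}\to v' .
\]
Since $B$ is $C^1$, we have $v\in Y$ and $v'\perp Y$.
By Lemma~\ref{eb}, $\delta:=\|v'\|\ge\gamma$.
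Thus $(v,\delta)\in Q$.

Near $\bx$, the manifold $B$ is a $C^1$ graph over $Y$.
For $\xi\in Y$, let $y_j(\xi)$ be the point of this graph for which the projection of $y_j(\xi)-b_j$ on $Y$ is $r_j\xi$.
For large $j$, every point of $P_B^{\tau,\sigma}(a_j)$ has this form with $\|\xi\|\le1+\tau^{-1}$.
Uniformly for such $\xi$,
\begin{gather*}
\frac{y_j(\xi)-b_j}{r_j}\to\xi,\qquad
\frac{\|a_j-y_j(\xi)\|^2}{r_j^2}\to1+\|\xi\|^2,\\
\frac{d\bigl(a_j-y_j(\xi),N_B(y_j(\xi))\bigr)}{r_j}\to\|\xi\|,
\end{gather*}
and the Jacobian of $\xi\mapsto y_j(\xi)/r_j$ tends to $1$.
Hence $y_j(\xi)$ eventually belongs to $P_B^{\tau,\sigma}(a_j)$ if $\|\xi\|<t$, and eventually does not if $\|\xi\|>t$.
So the bounded random vectors $(y_j-b_j)/r_j$ converge in distribution to $tU$.
It follows that
\[
\frac{\E\|y_j-z_j\|^p}{\|a_j-z_j\|^p}\to\Phi_p(v,\delta)^p<\kappa^p,
\]
contrary to \eqref{contra}.
It remains to apply Lemma~\ref{lyap}.
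\end{proof}

\begin{remark}
1. In Theorems~\ref{T2}(i) and~\ref{T3}, the regularity constant affects the rate but not the admissible values of $\tau$ and $\sigma$.
For a fixed subcritical tolerance, the rate is $1$ minus a quantity of order $\theta^2$, as it is for exact projections in \cite[Theorem~6.1]{DIL}.

2. Theorem~\ref{KT} needs both $1-\tau$ and $\sigma$ to be small.
In Theorems~\ref{T2}(ii) and~\ref{T3}, either one of the two conditions in \eqref{proj} can supply the required tolerance.
On the other hand, Theorem~\ref{KT} covers arbitrary closed sets, which is impossible here; see Example~\ref{cusp}.
\end{remark}

\section{Sharpness of the conditions}\label{S4}

\begin{theorem}[Divergence above the critical tolerance]\label{T4}
Let $K_mt^2>1$.
Let $X=\R^m$ if $\sigma=1$, and $X=\R^{m+1}$ if $\sigma<1$.
There are $m$-dimensional convex polyhedral cones $A,B\subset X$ with $A\cap B=\{0\}$ such that, for every $x_0\in A\setminus\{0\}$, almost surely
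\[
\liminf_{n\to\infty}\|x_n\|^{1/n}>1 .
\]
\end{theorem}

\begin{proof}
Choose $h>0$ with $M_m(h)^2>1+h^2/t^2$ and put $\varphi:=\arctan(h/t)$.
Then
\[
\chi:=\E\log S_{\cos\varphi,\,t\sin\varphi}=\log\bigl(M_m(h)\cos\varphi\bigr)>0 .
\]
Take unit vectors $u_A$ and $u_B$ at angle $\varphi$.
Let $Y_B:=X$ if $\sigma=1$, and $Y_B:=(u_A-u_B\cos\varphi)^\perp$ otherwise.
This is an $m$-dimensional subspace containing $u_B$.
Let $Q_B$ be an $(m-1)$-dimensional cube centred at $0$ in $Y_B\cap u_B^\perp$, and put
\[
B:=\{s(u_B+\eps v)\mid s\ge0,\ v\in Q_B\}.
\]
Define $A$ symmetrically.
For small $\eps>0$, we have $A\cap B=\{0\}$.
In the coordinates $(s,v)$, the measure $\HH^m$ on $B$ is a multiple of $s^{m-1}\,ds\,dv$.

Let $\eps\downarrow0$ along any sequence, and let $x$ be any unit vector in the corresponding set $A$.
Then $x\to u_A$ and $d(x,B)\to\sin\varphi$.
For fixed $s>0$ and $v$ in the relative interior of $Q_B$, the point $y=s(u_B+\eps v)$ satisfies
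\[
\|x-y\|^2\to\sin^2\varphi+(s-\cos\varphi)^2 .
\]
If $\sigma<1$, then also $N_B(y)=Y_B^\perp$ and $d(x-y,N_B(y))\to|s-\cos\varphi|$.
Hence the indicator of $P_B^{\tau,\sigma}(x)$ converges, for almost all $(s,v)$, to the indicator of $\{|s-\cos\varphi|\le t\sin\varphi\}$.
It vanishes for $s>1+\tau^{-1}$.
By dominated convergence, for $y$ uniform on $P_B^{\tau,\sigma}(x)$, we have $\E\log\|y\|\to\chi$, while $\E\log^2\|y\|$ tends to a finite limit.

By homogeneity and symmetry, we can thus fix $\eps$ such that the increments $\log(\|x_{n+1}\|/\|x_n\|)$ have conditional means at least $\chi/2$ and uniformly bounded conditional second moments.
The strong law of large numbers for martingale differences gives $\liminf_nn^{-1}\log\|x_n\|\ge\chi/2$ almost surely.
\end{proof}

\begin{remark}
Polyhedral collections are DIL-restrictedly regular \cite[Section~3]{DIL}, so assuming this property does not raise the critical tolerance.
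We do not know what happens in (C) and (P) in the borderline case $K_mt^2=1$.
\end{remark}

\begin{example}[The condition $t<\e^{1/m}$ for manifolds is exact]\label{orth}
Let $A=\R^m\times\{0\}$, $B=\{0\}\times\R^m$ and $x_0\in A\setminus\{0\}$.
These subspaces are transversal, and hence DIL-restrictedly regular at $0$.
Here $\|x_{n+1}\|=t\|x_n\|\,\|U_n\|$, with independent $U_n$ uniform in the unit ball of $\R^m$.
So $\log\|x_n\|$ is a nondegenerate random walk with mean step $\log t-1/m$.
If $t\ge\e^{1/m}$, the sequence is almost surely unbounded.
\end{example}

\begin{example}[No positive tolerance serves all closed sets]\label{cusp}
Let $\sigma=1$ and let $\tau\in(0,1)$ be arbitrary.
Choose an integer $k\ge4$ with $K_kt^2>1$, and define $\varphi$ and $\chi$ as in the last proof, with $k$ in place of $m$.
In $\R^2$, take orthonormal bases $(u_A,u_A')$ and $(u_B,u_B')$ with $u_A$ and $u_B$ at angle $\varphi$.
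Put
\[
B:=\{su_B+vs^{k-1}u_B'\mid0\le s\le s_0,\ |v|\le1\},
\]
and define $A$ likewise, with $s_0$ so small that $A\cap B=\{0\}$.
At nonzero points near $0$, the normals to $A$ and $B$ are almost parallel to $u_A'$ and $u_B'$, respectively.
So the collection is DIL-restrictedly regular at $0$.

The area element on each set is $s^{k-1}\,ds\,dv$.
After rescaling by $\|x_n\|$, the computation in the last proof shows that $\log(\|x_{n+1}\|/\|x_n\|)$ has conditional mean at least $\chi/2$ and bounded conditional second moment whenever $x_n\ne0$ is small.
By the same strong law, a sequence starting in $A\setminus\{0\}$ converges to $0$ with probability zero.
\end{example}

The last example shows why Theorem~\ref{T1}(ii) requires $\sigma=1$.
Although the normal cone condition makes the set \eqref{proj} smaller, it can trap a typical sequence far from the intersection.

\begin{example}[The normal cone condition can destroy global convergence]
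Let $\tau,\sigma\in(0,1)$ and $0<\eps<t/2$.
Choose $L>0$ with $2\sqrt{1+\eps^2}<L\sqrt{1-\sigma^2}$.
Let
\[
B:=\{(s,u,v)\in\R^3\mid v\ge\eps s+L|u|,\ v\ge\eps(2s-1)\},
\]
and let $A$ be its mirror image in the plane $v=0$.
The point $(-1,0,0)$ is interior to both polyhedra.
Let $F_B$ be the facet of $B$ on which $v=\eps(2s-1)$, and let $F_A$ be its mirror image.
On $F_B$ we have $s\ge1$ and $v\ge\eps$.

Take $x=(s,u,-v)\in F_A$ and put $x':=(s,u,v)\in F_B$.
The angle between $x-x'$ and the normal $(2\eps,0,-1)$ to $F_B$ has tangent $2\eps<t$, and $d(x,B)\ge\|x-x'\|/\sqrt{1+4\eps^2}$.
Hence $P_B^{\tau,\sigma}(x)$ contains all points of $F_B$ near $x'$ and has positive area.
It lies in the boundary of $B$, since $\sigma<1$.

For any $y=(s',u',v')\in B$, adding the first defining inequalities for $x'$ and $y$ and using $s\ge0$ gives
\[
L|u-u'|\le(v+v')-\eps(s'-s)\le\sqrt{1+\eps^2}\,\|x-y\| .
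\]
So the cosine of the angle between $x-y$ and either of the normals $(\eps,\pm L,-1)$ is at most $2\sqrt{1+\eps^2}/L<\sqrt{1-\sigma^2}$.
Thus $P_B^{\tau,\sigma}(x)$ misses the relative interiors of the other two facets, and its uniform distribution is concentrated on $F_B$.
By symmetry, a sequence starting in $F_A$ almost surely alternates between $F_A$ and $F_B$ forever, with steps of length at least $2\eps$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BC} M.~Bravo and R.~Cominetti, Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. arXiv:2208.04193.

\bibitem{Bre} L.~M. Bregman, The method of successive projection for finding a common point of convex sets. \emph{Soviet Math. Dokl.} 6 (1965), 688--692.

\bibitem{Bud} S.~Budzinskiy, Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors. arXiv:2308.16097.

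\bibitem{CP} P.~L. Combettes and J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM J. Optim.} 25 (2015), 1221--1248.

\bibitem{DFP} R.~D\'iaz Mill\'an, O.~P. Ferreira and L.~F. Prudente, Alternating conditional gradient method for convex feasibility problems. arXiv:1912.04247.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis, Transversality and alternating projections for nonconvex sets. \emph{Found. Comput. Math.} 15 (2015), 1637--1651.

\bibitem{DL} D.~Drusvyatskiy and A.~S. Lewis, Inexact alternating projections on nonconvex sets. arXiv:1811.01298.

\bibitem{HLS} N.~Hermer, D.~R. Luke and A.~Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. arXiv:2205.15897.

\bibitem{Hof} A.~J. Hoffman, On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

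\bibitem{Kru} A.~Y. Kruger, About intrinsic transversality of pairs of sets. arXiv:1701.08246.

\bibitem{KT} A.~Y. Kruger and N.~H. Thao, Regularity of collections of sets and convergence of inexact alternating projections. \emph{J. Convex Anal.} 23 (2016), 823--847. arXiv:1501.04191.

\bibitem{LLM} A.~S. Lewis, D.~R. Luke and J.~Malick, Local linear convergence for alternating and averaged nonconvex projections. \emph{Found. Comput. Math.} 9 (2009), 485--513.

\bibitem{NRP} I.~Necoara, P.~Richt\'arik and A.~Patrascu, Randomized projection methods for convex feasibility problems: conditioning and convergence rates. arXiv:1801.04873.

\bibitem{PSZ} N.~R. Patel, R.~L. Smith and Z.~B. Zabinsky, Pure adaptive search in Monte Carlo optimization. \emph{Math. Programming} 43 (1989), 317--328.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, Berlin, 1998.

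\bibitem{Sto} K.~B. Stolarsky, Generalizations of the logarithmic mean. \emph{Math. Mag.} 48 (1975), 87--92.

\bibitem{Wil} D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, Cambridge, 1991.

\end{thebibliography}
\end{document}
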